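# The Price of Imagined Actions in Variational Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the variational framework of Zhao and Zhang, an agent draws one imagined action from its opponent model and passes it to a conditional policy. We ask how close such agents can come to a Nash equilibrium if they may draw $k$ actions and respond in any way, provided that each agent responds identically at states with the same own rewards and transitions. For finite general-sum games with $H$ stages, at most $A$ actions per agent, returns in $[0,1]$ and exact opponent models, the optimal worst-case Nash gap is

$$\Theta\Big(\min\Big\{1,\sqrt{H\log A/k}\Big\}\Big).$$

The lower bound holds with two agents, even if one of them knows the whole game and uses its actions to signal to the other. An averaged softmax response attains the bound, with no dependence on the number of states or agents. For two agents and one stage, the optimal gap tends to $1/2$ whenever $1\le k=o(\log A)$.

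## CCS Concepts

• **Theory of computation** → **Exact and approximate computation of equilibria**.

## Keywords

Opponent Modeling, Stochastic Games, Sampling Equilibrium, Lower Bounds, Control as Inference

## 1 Introduction

Control as inference replaces reward maximization by inference in a graphical model [11]. With several agents, the model contains a variable that no agent can observe before it moves, namely the current action of its opponents. One solution is to imagine this action. The agent samples it from an opponent model and then acts through a policy conditioned on the sample. Tian et al. [15] use this design in cooperative games. Zhao and Zhang [17] extend it to general-sum games, where they state that the variational solution is a $T\log\max_i|\mathcal A_i|$-Nash equilibrium for horizon $T$.

That bound does not depend on the scale of the rewards, which suggests that lowering the temperature gives any desired accuracy. Its proof, however, evaluates a process in which the imagined action is also the action that the opponents play. When the algorithm is executed, the two are separate draws. What can the executed policies guarantee, and how much could a better conditional policy or more imagined actions help?

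There are two difficulties. For a lower bound, the distribution being sampled is not chosen by an adversary. It is the policy of another agent, which can use the slack in an approximate equilibrium to send information. For an upper bound, adding the sampling errors of the $H$ stages loses a factor of $\sqrt H$.

We answer the question for *$k$-sample responses*. These are arbitrary conditional policies with $k$ imagined inputs that coincide at states with the same own rewards and transitions. The class contains every iterate of the tabular algorithm of [17] with exact action values and a uniform start. For finite-horizon games with returns in $[0,1]$, we prove the following.

- **A lower bound for all responses.** In one two-agent game, every $k$-sample profile with exact opponent models has Nash gap $\Omega(\min\{1,\sqrt{H\log A/k}\})$ (Theorem 4.1). Hence no guarantee independent of the reward scale holds for the executed policies.
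- **A matching response.** With exact models, an average of softmax policies has gap at most $\sqrt{H\log A/(2(k+1))}$ in every game (Theorem 5.2).
- **An exact barrier.** For two agents, one stage and $1\le k=o(\log A)$, the optimal gap with exact models is $1/2-o(1)$. This lower bound also holds for arbitrary opponent models (Theorem 4.5 and Proposition 5.4).
- **The cost of model error.** A KL error of $\epsilon_\rho$ per state adds at most $\sqrt{2H\epsilon_\rho}$ to our upper bound. Over modeling methods with this error, a worst-case gap of order $\min\{1,\sqrt{H\epsilon_\rho}\}$ is unavoidable for every $k$ (Proposition 5.3).

Thus, with exact models and small $\epsilon$, an $\epsilon$-Nash equilibrium requires $\Theta(H\log A/\epsilon^2)$ imagined actions per decision in the worst case.

## 2 Related works

Policies conditioned on a sampled opponent action appear in [15, 17]. Wen et al. [16] use the reverse factorization, in which the opponent model is conditioned on the agent's action, and we do not study it. These papers analyze particular objectives and updates. Our lower bounds concern what the conditional policy can represent, so they do not depend on the learning rate or the number of iterations.

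The closest solution concepts come from economics. In the sampling equilibrium of Osborne and Rubinstein [13], agents best respond to a finite sample of play. Salant and Cherry [14] allow statistical inference from the sample and characterize the outcomes in large two-action games. We optimize over the response itself. To our knowledge, the optimal Nash gap had not been determined even for one stage.

Sampling also produces approximate equilibria with small supports [1, 3, 12], and logarithmic supports are needed to beat $1/2$ [7]. Our executed policies may have full support, so those lower bounds do not apply. Goldberg and Pastink [8] show that $1/2$ is optimal under one-way communication, while polylogarithmic two-way communication beats it. Theorem 4.5 extends their barrier to the case in which the uninformed agent receives $o(\log A)$ samples from the informed one, and it reuses their exchange argument. The cubic horizon dependence in Corollary 5.5 parallels the bounds for learning with a generative model [2], where the sampled distribution is fixed in advance.

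We also borrow several techniques. One agent's equilibrium mixture depends on the other agent's payoffs, which is the obstacle behind the impossibility results for uncoupled dynamics [9]. Testing a mixture against exponentially many actions goes back to Althöfer [1]. Our information bound uses the two-part codes of [4], and our response is the progressive mixture rule [5, 10]. The new steps are to bound the information that an approximate equilibrium can carry, and to chain the progressive mixture inequality across stages.

## 3 Preliminaries

### 3.1 Stochastic game

We consider finite games with stages $t=0,\dots,H-1$, so $H=T+1$ in the notation of [17]. Each state belongs to one stage, and the first state has distribution $\mu$. Agent $i$ has an action set $\mathcal A_i$ of size at most $A$, where $A\ge2$. We write $a$ for its action and $b$ for the joint action of the others. Its reward is $r^i(s,a,b)$, and the transition kernel is $P(\cdot|s,a,b)$.

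The return $R^i$ is the sum of the rewards of agent $i$. The game is *normalized* if $R^i\in[0,1]$ for every agent on every feasible play. For a profile $\pi$ of independent Markov policies, let $V^i(\pi)=\mathbb E_\pi R^i$ and

$$\operatorname{Gap}(\pi)=\max_i\max_{\pi_i'}\big[V^i(\pi_i',\pi_{-i})-V^i(\pi)\big].$$

Logarithms are natural. We use Pinsker's inequality, the chain rules, data processing, and the Donsker–Varadhan inequality

$$\mathbb E_p f\le \mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^f. \tag{1}$$

### 3.2 Imagined actions

**Definition 3.1.** Two states $s,s'$ of the same stage are *twins for agent $i$* if $r^i(s,a,b)=r^i(s',a,b)$ and $P(\cdot|s,a,b)=P(\cdot|s',a,b)$ for all $a,b$.

The other agents may have different rewards at such states.

**Definition 3.2.** A *$k$-sample response* of agent $i$ is a conditional distribution $\kappa_i(a|s,b_1,\dots,b_k)$ that is the same at any two twins for $i$. With an opponent model $\rho_i(b|s)$, it executes the policy

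$$\pi_i(a|s)=\mathbb E_{b_1,\dots,b_k\overset{\rm iid}{\sim}\rho_i(\cdot|s)}\,\kappa_i(a|s,b_1,\dots,b_k).$$

The *model error* of agent $i$ is $\max_s\mathrm{KL}(\rho_i(\cdot|s)\|\pi_{-i}(\cdot|s))$. An *exact $k$-sample profile* is a profile in which all agents execute $k$-sample responses with zero model error.

The responses may be designed with full knowledge of the game. The only restriction is that an agent tells twins apart through its imagined actions. A policy that directly stores a response to the entire distribution $\rho_i(\cdot|s)$ is in general outside the class.

**Proposition 3.3.** *The best response in [17, Proposition 5.2] is a 1-sample response. So is every iterate of variational policy gradient (VPG) [17, Algorithm 1], run with exact action values from uniform conditional policies. This holds for all learning rates and opponent models.*

*Proof.* The action value in [17, Definition 5.1] has the form

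$$Q^i(s,a,b)=r^i(s,a,b)+\log\pi_{-i}(b|s)+\sum_{s'}P(s'|s,a,b)W(s')$$

for some function $W$. Its values at two twins differ by a function of $b$ alone, which disappears on normalizing over $a$. This proves the claim for the best response, which is proportional to $\exp Q^i$. The VPG update has the form $\kappa^+\propto\kappa^{1-\alpha}\exp(\alpha Q^i)$, so it preserves equality at twins. □

## 4 Imagined Actions: Theory

This section proves the lower bounds. Only agent 2 is restricted. Agent 1 may choose any Markov policy, including one designed to help agent 2.

**Theorem 4.1.** *For all $H\ge1$ and $A\ge2$ there is a normalized two-agent game with $H$ stages, at most $A$ actions per agent and at most $A+1$ states per stage, with the following property for every $k\ge1$. If agent 2 executes a $k$-sample response with model error at most $\log A/(200k)$, then*

$$\operatorname{Gap}(\pi)\ge\frac1{40000}\min\Big\{1,\sqrt{\frac{H\log A}{k}}\Big\}.$$

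We first build a game $G(H,d)$. Put $q=1/(4dH)$. Every stage has a *live* state for each $z\in\{-1,1\}^d$, and a *dead* state with zero rewards. The first state is live with uniform $z$.

Agent 1 chooses $c\in\{0,1,\dots,d\}$ and agent 2 chooses $\sigma\in\{-1,1\}^d$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$, let $e_0=0$, and let $\mathbf 1$ be the all-ones vector. At a live state the rewards are

$$r^1=\langle e_c-q\mathbf 1,\ z/2-\sigma\rangle,\qquad r^2=\langle e_c-q\mathbf 1,\ \sigma\rangle .$$

If $c=0$, the next state is live with a fresh uniform $z$. Otherwise all later states are dead.

Both returns have absolute value at most $\frac32(1+Hdq)<2$. Dividing the rewards by 4 and adding $1/2$ at the first stage therefore normalizes the game. All live states of a stage are twins for agent 2.

At the live state $z$ of stage $t$, let $x_{t,z}\in\mathbb R^d$ list the probabilities of the actions $1,\dots,d$ of agent 1, and let $y_{t,z}=\mathbb E\sigma$. The choice $x_{t,z}=q\mathbf 1$, $y_{t,z}=z/2$ is an exact equilibrium. In it, agent 2 must act on $z$, although the actions of agent 1 reveal nothing about $z$. The next lemma shows that approximate equilibria are close to this one at some stage.

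**Lemma 4.2.** *If a Markov profile of $G(H,d)$ has gap at most $\epsilon\le1/16$, then some stage $t$ satisfies, for uniform $z$,*

$$\mathbb E_z\|x_{t,z}-q\mathbf 1\|_1\le 8\epsilon/H,\qquad \mathbb E_z\|y_{t,z}-z/2\|_1\le16\epsilon d .$$

Appendix A.1 contains the proof. The first inequality limits how far agent 1 can move. It does not give a quadratic bound on the KL divergence, because agent 1 can spend its whole deviation on a few actions. The following lemma covers every way of spending it.

**Lemma 4.3.** *Let $Z$ be a finitely valued random variable. Let $\xi_Z$, $\rho_Z$ and $\nu$ be distributions on a finite set $C$, where $\nu$ does not depend on $Z$. Suppose that $K\ge k$ and $\nu(c)\ge1/K$ for all $c$. Given $Z$, let $B$ consist of $k$ independent draws from $\rho_Z$. Then*

$$I(Z;B)\le 9\sqrt K\;\mathbb E\sum_{c\in C}\Big|\sqrt{\xi_Z(c)}-\sqrt{\nu(c)}\Big|+\frac{|C|}{4000}+2k\,\mathbb E\,\mathrm{KL}(\rho_Z\|\xi_Z).$$

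We prove this in Appendix A.2.

*Proof of Theorem 4.1.* Take $d=\lfloor\log_2A\rfloor$. Then $d+1\le2^d\le A$ and $d\ge\frac12\log A$. Let $\epsilon$ be the gap in $G(H,d)$ before normalization. It suffices to prove

$$\epsilon\ge10^{-4}\min\{1,\sqrt{4dH/k}\}, \tag{2}$$

so we may assume $\epsilon\le1/160$. Fix the stage given by Lemma 4.2. Draw a uniform $z$, then the imagined actions $B$ of agent 2, and then its action $\sigma$. The response is the same for all $z$. Hence $z\to B\to\sigma$ is a Markov chain.

First we bound the information that agent 2 needs. By Lemma 4.2,

$$\mathbb E\langle\sigma,z\rangle\ge d/2-16\epsilon d\ge0.4d.$$

Apply (1) to $f=0.4\langle\sigma,z\rangle$, comparing the joint law of $(z,\sigma)$ with the product of its marginals. Since $\log\cosh u\le u^2/2$, we get

$$I(z;B)\ge I(z;\sigma)\ge0.16d-d\log\cosh(0.4)\ge0.08d. \tag{3}$$

Next we bound the information that it can receive. Let $\xi_z$ be the full action distribution of agent 1, let $\nu=(1-dq,q,\dots,q)$, and let $K=\max\{k,1/q\}$. Every entry of $\nu$ is at least $q$, so

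$$\mathbb E\sum_c\Big|\sqrt{\xi_z(c)}-\sqrt{\nu(c)}\Big|
\le\frac{\mathbb E\|\xi_z-\nu\|_1}{\sqrt q}
\le\frac{2\,\mathbb E\|x_{t,z}-q\mathbf 1\|_1}{\sqrt q}
\le\frac{16\epsilon}{H\sqrt q}=64\epsilon d\sqrt q .$$

There are $d+1\le2d$ actions, and the model error is at most $d/(100k)$. Lemma 4.3 gives

$$I(z;B)\le576\,\epsilon d\sqrt{Kq}+0.0005d+0.02d. \tag{4}$$

By (3) and (4), $\epsilon\sqrt{Kq}\ge0.0595/576>10^{-4}$. Since $1/(Kq)=\min\{1,4dH/k\}$, this is (2). □

Multiplying all rewards by a constant preserves twins and multiplies the gap. This gives the following consequence.

**Corollary 4.4.** *Fix $H$ and $k$. For every $L>0$ there is a game with $H$ stages, two agents and two actions each in which every exact $k$-sample profile has gap greater than $L$.*

By Proposition 3.3, the bound in [17, Theorem 4.2] therefore does not extend to the policies that VPG executes, even with exact opponent models.

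When there are few samples, we can find the sharp constant and drop the assumption on the model.

**Theorem 4.5.** *Let $k\ge1$ and $m\ge2$ be integers with $\log A\ge2km^2\log m$. There is a normalized one-stage game with two agents and at most $A$ actions each such that, whenever agent 2 executes a $k$-sample response with any opponent model,*

$$\operatorname{Gap}(\pi)\ge\frac12-\frac{3\log m+4}{2m}.$$

See Appendix A.3 for the proof. If $k=o(\log A)$, we can let $m\to\infty$, and the bound tends to $1/2$. In particular, it applies to all the VPG iterates in Proposition 3.3, however the opponent model is learned.

For $H=1$, the states of either construction are separate matrix games that share the payoff matrix of agent 2. Both bounds therefore apply to every uncoupled rule, that is, every rule that maps an agent's own matrix and its samples to a mixed action.

## 5 Imagined Actions: Realization

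We now give responses that meet these bounds. Table 1 collects the optimal guarantees. Each entry is the supremum over games of the infimum of the gap over exact $k$-sample profiles.

*Table 1: Optimal worst-case Nash gaps.*

| Setting | Optimal gap |
|---|---|
| Normalized general-sum games | $\Theta(\min\{1,\sqrt{H\log A/k}\})$ |
| Normalized, two agents, one stage, $1\le k=o(\log A)$ | $1/2-o(1)$ |
| Rewards in $[0,1]$ at each of $H\ge2$ stages, value-based responses | $\Theta(\min\{H,\sqrt{H^3\log A/k}\})$ |
| Common-reward or two-agent zero-sum games | $0$ |

### 5.1 Responses for general-sum games

*5.1.1 Averaged softmax.* Fix agent $i$ and its model $\rho_i$. With $U=0$ after the last stage, define backward in time

$$Q(s,a,b)=r^i(s,a,b)+\sum_{s'}P(s'|s,a,b)U(s'),\qquad U(s)=\max_a\mathbb E_{b\sim\rho_i(\cdot|s)}Q(s,a,b).$$

Thus $U$ is the best-response value against the model. As in the analysis of VPG, the table $Q$ is exact. The parameter $k$ counts only the draws made when acting.

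> **Algorithm 1: Averaged softmax response at state $s$**
>
> 1. Set $\beta=\sqrt{8H\log A/(k+1)}$.
> 2. Draw $b_1,\dots,b_k$ independently from $\rho_i(\cdot|s)$.
> 3. Draw $j$ uniformly from $\{0,\dots,k\}$.
> 4. Play $a$ with probability $p_j(a)\propto\exp\big(\beta\sum_{l=1}^jQ(s,a,b_l)\big)$.

Twins have the same table $Q$, so this is a $k$-sample response. We analyze it through an exponential moment.

**Lemma 5.1.** *The policy $\pi_i$ executed by Algorithm 1 satisfies, at every state,*

$$e^{\beta U(s)}\le A^{1/(k+1)}\;\mathbb E\, e^{\beta Q(s,a,b)},$$

*where $a\sim\pi_i(\cdot|s)$ and $b\sim\rho_i(\cdot|s)$ are independent.*

*Proof.* Draw one more sample $b_{k+1}$ and put $S_j=\sum_a\exp(\beta\sum_{l\le j}Q(s,a,b_l))$. Then

$$S_{j+1}/S_j=\sum_ap_j(a)e^{\beta Q(s,a,b_{j+1})},$$

and $b_{j+1}$ is independent of $p_j$. By Jensen's inequality,

$$\log\mathbb E\,e^{\beta Q(s,a,b)}=\log\Big(\frac1{k+1}\sum_{j=0}^k\mathbb E\frac{S_{j+1}}{S_j}\Big)\ge\frac{\mathbb E\log S_{k+1}-\log S_0}{k+1}.$$

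We have $S_0\le A$. Keeping only an action that attains $U(s)$ shows that $\mathbb E\log S_{k+1}\ge\beta(k+1)U(s)$. □

**Theorem 5.2.** *Suppose that all agents of a normalized game use Algorithm 1 with model error at most $\epsilon_\rho$. Then*

$$\operatorname{Gap}(\pi)\le\sqrt{\frac{H\log A}{2(k+1)}}+\sqrt{2H\epsilon_\rho}.$$

*Every game has such a profile with $\epsilon_\rho=0$.*

*Proof.* Fix $i$ and an initial state $s_0$. Let $\widehat{\mathbb E}$ refer to the process in which agent $i$ plays $\pi_i$ and the opponents play fresh draws from $\rho_i$. Jensen's inequality gives

$$e^{\beta Q(s,a,b)}\le e^{\beta r^i(s,a,b)}\sum_{s'}P(s'|s,a,b)e^{\beta U(s')}.$$

Combining this with Lemma 5.1 and using backward induction, we obtain

$$e^{\beta U(s_0)}\le A^{H/(k+1)}\;\widehat{\mathbb E}\,e^{\beta R^i}. \tag{5}$$

Since $R^i\in[0,1]$, Hoeffding's lemma gives $\log\widehat{\mathbb E}e^{\beta R^i}\le\beta\widehat{\mathbb E}R^i+\beta^2/8$. Therefore

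$$U(s_0)-\widehat{\mathbb E}R^i\le\frac{H\log A}{\beta(k+1)}+\frac\beta8=\sqrt{\frac{H\log A}{2(k+1)}}.$$

Now fix any policy of agent $i$. By the chain rule, the KL divergence of its play against $\rho_i$ from its play against $\pi_{-i}$ is at most $H\epsilon_\rho$. By Pinsker's inequality, the two expected returns differ by at most $\sqrt{H\epsilon_\rho/2}$. Apply this once to $\pi_i$ and once to a deviation, whose value against $\rho_i$ is at most $U(s_0)$. Averaging over $s_0$ proves the bound.

For existence, work backward over the stages. Once the later policies are fixed, exact models determine every agent's table $Q$ at the current state. Setting $\rho_i=\pi_{-i}$ at this state, Algorithm 1 defines a continuous map from the product of the action simplices to itself. Brouwer's theorem supplies a fixed point. □

Up to a constant factor, the expectation in (5) is the likelihood of optimality in control as inference, for the rewards $\beta r^i$. Working with this likelihood lets us pay the term $\beta/8$ once for the whole play.

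*5.1.2 Opponent modeling.* The second term of Theorem 5.2 also has the right order. Consider $G(H,1)$ and the prior $\nu=(1-q,q)$. The *conservative model* of agent 2 equals $\nu$ at any state where $\mathrm{KL}(\nu\|\pi_1(\cdot|s))\le\epsilon_\rho$, and is exact elsewhere. Its error is always at most $\epsilon_\rho$.

**Proposition 5.3.** *In the normalized version of $G(H,1)$, let agent 2 use the conservative model. If its action distribution at a live state is any function of the stage and of $\rho_2(\cdot|s)$, then*

$$\operatorname{Gap}(\pi)\ge\tfrac1{640}\min\{1,\sqrt{H\epsilon_\rho}\}.$$

This covers $k$-sample responses for every $k$. The proof is in Appendix A.4.

### 5.2 Responses for one-stage games

**Proposition 5.4.** *For every $k\ge1$, every normalized one-stage game with two agents has an exact $k$-sample profile with gap at most $1/2$.*

*Proof.* We implement the construction of Daskalakis, Mehta and Papadimitriou [6], breaking ties in a fixed order. Agent 2 plays its pure best response to the first action of agent 1. Agent 1 learns this response from one sample. It plays a best response to the sample with probability $1/2$, and its first action otherwise.

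Each agent then plays a best response to the realized action of the other with probability at least $1/2$. On the remaining event, a deviation gains at most 1. □

Together with Theorem 4.5, this gives the second row of Table 1.

### 5.3 Responses for rewards bounded at each stage

Call a state *settled for $i$ with value $v$* if every continuation from it gives agent $i$ total reward $v$. A response is *value-based* if, at each stage, it depends on $s$ only through the table

$$r^i(s,a,b)+\sum_{s'}P(s'|s,a,b)W(s').$$

Here $W$ may be any function that assigns each settled state its value. Algorithm 1 is value-based.

**Corollary 5.5.** *For games with $H\ge2$ stages and rewards in $[0,1]$ at each stage, the optimal worst-case gap of exact value-based $k$-sample profiles is $\Theta(\min\{H,\sqrt{H^3\log A/k}\})$.*

Appendix A.5 gives the reduction.

### 5.4 Responses for cooperative and zero-sum games

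In a common-reward game or a two-agent zero-sum game, twins for one agent are twins for all. Run backward induction with a fixed rule for selecting an equilibrium of each stage game. The resulting Nash equilibrium is the same at twins, so it is executed by responses that ignore their samples. The obstruction in Section 4 thus arises in the step from the cooperative games of [15] to the general-sum games of [17].

## 6 Conclusion

We have determined, up to a universal constant, the best Nash gap that $k$-sample responses with exact models can guarantee in normalized finite-horizon games. With two agents and one stage, one imagined action can guarantee $1/2$, and $o(\log A)$ further actions give no asymptotic improvement.

The lower bounds are worst-case statements for general-sum games, and we make no claim about convergence in potential games. They also use games in which agent 1 has few actions when $A$ is large. We leave open whether the factor $\log A$ persists when every agent has exactly $A$ actions, since spare actions may serve as signals.

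## A Proof

### A.1 Proof of Lemma 4.2

Put

$$D_t=\mathbb E_z\|x_{t,z}-q\mathbf 1\|_1,\qquad F_t=\tfrac1d\,\mathbb E_z\|y_{t,z}-z/2\|_1 .$$

Let $p_t$ be the probability that stage $t$ is live. It depends only on the policy of agent 1. Conditional on stage $t$ being live, $z$ is uniform under every profile. The terms containing $\sigma$ cancel in $r^1+r^2$, so

$$V^1+V^2=\sum_tp_t\,\mathbb E_z\langle x_{t,z}-q\mathbf 1,z/2\rangle\le\frac12\sum_tp_tD_t .$$

Agent 2 can deviate to the sign vector of $x_{t,z}-q\mathbf 1$. This leaves every $p_t$ unchanged and earns $\sum_tp_tD_t$.

Agent 1 can deviate to

$$x'_{t,z}=q\big(\mathbf 1+\operatorname{sign}(z/2-y_{t,z})\big).$$

Its entries are nonnegative and sum to at most $2dq=1/(2H)$. Under this deviation, every stage is therefore live with probability at least $1/2$. The expected reward at a live state is $q\|y_{t,z}-z/2\|_1\ge0$, so the deviation earns at least $\frac1{8H}\sum_tF_t$.

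Adding the gains of the two deviations gives

$$2\epsilon\ge\frac12\sum_tp_tD_t+\frac1{8H}\sum_tF_t. \tag{6}$$

In particular, $\sum_tp_tD_t\le4\epsilon$. It follows that

$$1-p_t=\sum_{u<t}p_u\,\mathbb E_z\|x_{u,z}\|_1\le Hdq+4\epsilon\le\frac12 .$$

Substituting $p_t\ge1/2$ into (6) yields

$$2\epsilon\ge\frac1H\sum_t\Big(\frac{HD_t}{4}+\frac{F_t}{8}\Big).$$

Some summand is at most $2\epsilon$. At that stage, $D_t\le8\epsilon/H$ and $F_t\le16\epsilon$. □

### A.2 Proof of Lemma 4.3

We may assume that the expected KL divergence is finite. Fix a value of $Z$ of positive probability and drop it from the notation. Define

$$u_c=\sqrt K\big(\sqrt{\xi(c)}-\sqrt{\nu(c)}\big).$$

Let $n_c$ be $u_c$ rounded toward zero to an integer, and let $w_c=(\sqrt{\nu(c)}+n_c/\sqrt K)^2$.

The number $\sqrt{\nu(c)}+n_c/\sqrt K$ lies between $\sqrt{\nu(c)}$ and $\sqrt{\xi(c)}$. If $\xi(c)\le\nu(c)$, then $\xi(c)\le w_c$. Otherwise $w_c\ge\nu(c)\ge1/K$ and $\sqrt{\xi(c)}\le\sqrt{w_c}+1/\sqrt K$. In both cases

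$$\sqrt{\xi(c)}\le2\sqrt{w_c}.$$

Coordinates with $w_c=0$ thus have $\xi(c)=\rho(c)=0$, and we omit them from ratios. Since $|u_c-n_c|=|u_c|-|n_c|\le1$,

$$\chi:=\sum_c\frac{(\xi(c)-w_c)^2}{w_c}\le9\sum_c\big(\sqrt{\xi(c)}-\sqrt{w_c}\big)^2\le\frac9K\big(\|u\|_1-\|n\|_1\big). \tag{7}$$

Let $M=\sum_cw_c>0$ and $\hat w=w/M$. This distribution depends on $Z$ only through $n$. Using $\log v\le v-1$ twice,

$$\log\sum_c\frac{\xi(c)^2}{\hat w_c}=\log M+\log\sum_c\frac{\xi(c)^2}{w_c}\le M-2+\sum_c\frac{\xi(c)^2}{w_c}=\chi .$$

Applying (1) with $f=\log(\xi/\hat w)$ now gives

$$\mathrm{KL}(\rho\|\hat w)=\mathrm{KL}(\rho\|\xi)+\mathbb E_\rho\log\frac{\xi}{\hat w}\le2\,\mathrm{KL}(\rho\|\xi)+\chi. \tag{8}$$

Let $Z$ be random again. Mutual information is at most the expected KL divergence of the conditional law from any fixed reference law. Conditional on $n$, we use the reference $\hat w^{\otimes k}$. Since $n$ is a function of $Z$,

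$$I(Z;B)\le\operatorname{Ent}(n)+I(Z;B\mid n)\le\operatorname{Ent}(n)+k\,\mathbb E\,\mathrm{KL}(\rho_Z\|\hat w), \tag{9}$$

where $\operatorname{Ent}$ denotes Shannon entropy. Entropy is at most cross-entropy. Taking the distribution on $\mathbb Z^C$ proportional to $e^{-9\|n\|_1}$, we get

$$\operatorname{Ent}(n)\le9\,\mathbb E\|n\|_1+|C|\log\frac{1+e^{-9}}{1-e^{-9}}\le9\,\mathbb E\|n\|_1+\frac{|C|}{4000}. \tag{10}$$

Insert (7), (8) and (10) into (9), and use $k\le K$. The terms in $\|n\|_1$ cancel, leaving

$$I(Z;B)\le9\,\mathbb E\|u\|_1+\frac{|C|}{4000}+2k\,\mathbb E\,\mathrm{KL}(\rho_Z\|\xi_Z).\qquad\square$$

### A.3 Proof of Theorem 4.5

Let $d=km$, and write $[n]=\{1,\dots,n\}$. The state $z$ is uniform on $[m^2]^d$. Agent 1 chooses a pair $(j,u)\in[d]\times[m^2]$. Agent 2 chooses $\sigma=(\sigma_1,\dots,\sigma_d)$, where each $\sigma_j$ is an $m$-element subset of $[m^2]$. The rewards are

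$$r^1=\mathbb 1\{u=z_j,\ u\notin\sigma_j\},\qquad r^2=\mathbb 1\{u\in\sigma_j\}.$$

The action sets have sizes $km^3$ and $\binom{m^2}{m}^d$, both at most $m^{2km^2}\le A$. All states are twins for agent 2.

Fix $z$. Let $x$ be the mixed action of agent 1, let $v$ be its expected reward, and put $\alpha_z=\frac1d\sum_j\Pr(z_j\in\sigma_j\mid z)$. By playing $(j,z_j)$ with uniform $j$, agent 1 gains $1-\alpha_z-v$.

For agent 2 we apply the exchange of [8, Lemma 1] in each block. Draw $\sigma$ from its policy. Whenever $z_j\notin\sigma_j$, replace the element of $\sigma_j$ with the least mass $x(j,\cdot)$ by $z_j$. The insertions earn $v$ in expectation. The removal in block $j$ loses at most $\frac1m\sum_ux(j,u)$, so the total gain is at least $v-1/m$.

Adding the two gains and averaging over $z$ gives

$$2\operatorname{Gap}(\pi)\ge1-\mathbb E\alpha_z-1/m. \tag{11}$$

Given the multiset of the $k$ imagined actions, their order is uniform and independent of $z$. This holds for every opponent model. The number of multisets is

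$$\binom{km^3+k-1}{k}\le\big(e(m^3+1)\big)^k.$$

The response is the same at all states, so $I(z;\sigma)\le k(1+\log(m^3+1))$.

Apply (1) to $f=\sum_j\mathbb 1\{z_j\in\sigma_j\}$. If $z$ and $\sigma$ are independent, $f$ is binomial with parameters $d$ and $1/m$. Hence

$$d\,\mathbb E\alpha_z\le I(z;\sigma)+d\log\Big(1+\frac{e-1}{m}\Big)\le k\big(e+\log(m^3+1)\big)\le k(3+3\log m).$$

Divide by $d=km$ and substitute into (11). □

### A.4 Proof of Proposition 5.3

Let $\epsilon$ be the gap before normalization, and suppose that $\epsilon<\frac1{160}\min\{1,\sqrt{H\epsilon_\rho}\}$. Here $q=1/(4H)$. At the stage given by Lemma 4.2, both values $z=\pm1$ satisfy

$$|x_{t,z}-q|\le16\epsilon/H=64\epsilon q\le0.4q .$$

Thus $x_{t,z}\ge0.6q$ and $1-x_{t,z}\ge0.65$. Bounding the KL divergence by the chi-squared divergence gives

$$\mathrm{KL}\big(\nu\,\|\,\pi_1(\cdot|t,z)\big)\le\frac{(x_{t,z}-q)^2}{x_{t,z}(1-x_{t,z})}\le\frac{(64\epsilon q)^2}{0.39q}\le\frac{2700\epsilon^2}{H}\le\epsilon_\rho .$$

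The model therefore equals $\nu$ at both live states, so $y_{t,1}=y_{t,-1}$. Then $\mathbb E_z|y_{t,z}-z/2|\ge1/2>16\epsilon$, which contradicts Lemma 4.2. Normalization divides the gap by 4. □

### A.5 Proof of Corollary 5.5

The gap is always at most $H$. The other upper bound follows from Theorem 5.2 after dividing the rewards by $H$.

For the lower bound, let $h=\lfloor H/2\rfloor$ and $d=\lfloor\log_2A\rfloor$. Play $G(h,d)$ in the first $h$ stages, but postpone the reward terms that contain $e_c$. After an action $c\ne0$, the game enters a chain of states that records only the stage and the two signs $(\sigma_c,z_c)$. Actions have no effect on this chain. In each of the stages $h,\dots,2h-1$, it pays $(z_c/2-\sigma_c)/h$ to agent 1 and $\sigma_c/h$ to agent 2, and at other stages it pays nothing. If agent 1 plays $0$ throughout the first $h$ stages, the game enters a chain with zero rewards.

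The returns equal those of $G(h,d)$, and every reward has absolute value at most $3/(2h)$. The map $r\mapsto hr/3+1/2$ puts the rewards in $[0,1]$ and multiplies gaps by $h/3$.

The chain states are settled. Their values for agent 2 do not depend on $z_c$. Hence a value-based response of agent 2 is the same at all live states of a stage. This is the only property of the response used to prove (2). The gap is therefore at least

$$\frac h3\cdot10^{-4}\min\Big\{1,\sqrt{\frac{h\log A}{k}}\Big\}.$$

Since $h\ge H/3$, the claim follows. □
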